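# EXPONENTIAL LOWER BOUNDS FOR THE INTERCHANGE HEURISTIC ON LOCATION PROBLEMS WITH RANDOM CLIENT WEIGHTS

Claude

*Autonomous unpublished manuscript*

Let $P=(p_{ij})$ be an $m\times n$ matrix with entries 0, 1 and 2, and give its rows independent weights $w_i$, uniform on $[0,1]$. For a set $S$ of columns put $z(S)=\sum_i w_i\max_{j\in S}p_{ij}$. We study the interchange heuristic for maximizing this submodular function over sets of $K$ columns.

We construct $P$ and $K$, before the weights are drawn, so that with probability exponentially close to 1 *every* sequence of strictly improving interchanges from the greedy solution to a local optimum has length at least $2^{(m+n)^c}$. Here $c>0$ is an absolute constant. The same holds for all but a fraction $n^{-1/2}$ of the starting sets, and instances exist for every fixed number of columns exchanged at a time. Thus no pivot rule has polynomial smoothed complexity with respect to the client weights, even from a start that is independent of them.

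Finding a local optimum that the heuristic could reach remains PSPACE-hard with random weights. For 0–1 matrices we obtain the exponential bound for the best improvement and random improvement rules.

*Key words:* Interchange Heuristic, Uncapacitated Location, Local Search, Smoothed Analysis, Random Sub set Sums.

## 1. Introduction

In their study of submodular maximization, Nemhauser, Wolsey and Fisher [14, Theorem 5.3] exhibit uncapacitated location problems on which the interchange heuristic can make exponentially many iterations. Their example uses three unfavorable choices: the weights, the starting set, and the interchange made at each iteration. We show that all three can be given up at once. The weights may be random, the start may be greedy or random, and the interchanges may be chosen in the best possible way.

Let $P$ have row set $I$ (the clients) and column set $N$ (the sites). The problem is

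$$\max_{S\subseteq N}\{z(S):|S|=K\},\qquad z(S)=\sum_{i\in I}w_i\max_{j\in S}p_{ij},\qquad z(\emptyset)=0. \tag{1.1}$$

This is the location problem of [14] with $c_{ij}=w_ip_{ij}$. An *$R$-interchange* replaces at most $R$ members of $S$ by equally many other columns. It is *improving* if it strictly increases $z$. A *run* is a sequence of improving $R$-interchanges that ends at a set admitting none. A lower bound for all runs applies to every pivot rule, including one that knows all the data and has unlimited computing time. The *greedy solution* is built from $\emptyset$ by repeatedly adding a column of largest increment.

With adversarial weights, it is known that all runs from a suitable start can be exponentially long; see Alekseeva, Kochetov and Plyasunov [1] and Brauer [4], which build on [9, 16]. Smoothed analysis [17] asks whether such behavior survives randomness in the data. In the usual model for linear objectives [3, 8], the combinatorial structure is fixed and the weights are independent, with densities bounded by $\phi$. Uniform weights on $[0,1]$ belong to this model for every $\phi\ge1$.

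Most results in the model are positive. They include polynomial bounds for 2-opt [6], for local max-cut on complete graphs [2], and for the problems treated by Giannakopoulos, Grosz and Melissourgos [8], and a quasi-polynomial bound for local max-cut on all graphs [7].

The closest negative result is due to Michel and Scott [13]. They show that with random weights and a random start, *some* run of the 3-FLIP heuristic for max-cut has length $2^{\Omega(\sqrt n)}$. The best improvement rule avoids their long run, and they ask whether a good pivot rule always helps for that heuristic. Christ and Yannakakis [5] prove smoothed lower bounds for particular forms of policy iteration, where the objective is not linear in the perturbed data. We know of no published superpolynomial bound for all pivot rules from a start independent of the random weights.

Such a bound cannot come from making a worst case example insensitive to its weights. If the weights are multiples of $1/q$, every run has at most $2mq$ iterations. A run of length $T$ must contain a gain of at most $2m/T$, so it must find a very small positive combination of the weights with coefficients in $\{0,\pm1,\pm2\}$. For random numbers, the best known polynomial time method [10] reaches only about $m^{-\Theta(\log m)}$.

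Michel and Scott let the pivot rule find such combinations, and we take from them the idea of setting gains by random subset sums. In our problems the heuristic is forced to find the combinations itself. It measures its own weights and uses the measurements to tune a loop of length $2^s$. It runs that loop to search for more accurate combinations, and these give measurements good enough to tune a loop of length $2^{s+1}$.

Section 2 translates systems of clauses into location problems. Section 3 shows how improving interchanges execute programs, compare sums of weights, and iterate a circuit. Section 4 gives the property of random sums that we need, and Section 5 gives the measuring program.

In Section 6 we obtain, for each fixed $R$, infinitely many problems with $p_{ij}\in\{0,1,2\}$ for which

$$\text{length of the shortest run}\ \ge\ 2^{(m+n)^c}$$

with probability at least $1-2^{-(m+n)^c}$. The bound holds simultaneously from the greedy solution and from a fraction $1-n^{-1/2}$ of all starting sets. We also show that the end of the run encodes the answer to a PSPACE-complete question. Section 7 treats 0–1 matrices for two specific pivot rules.

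The randomness is always in the client weights; we do not perturb the entries of $P$ separately. The constant $c$ is small. The assertion about almost all starting sets uses a value of $K$ close to $n$.

## 2. Location problems and systems of clauses

Throughout, $L$ is a sufficiently large integer, $1\le R\le L$, and "polynomial" means bounded by a fixed power of $L$.

**Definition 2.1.** Consider variables with finite domains. A *literal* is a statement $v=a$. A *row* assigns an entry 0, 1 or 2 to each literal. Its *value* in a state is the largest entry of a true literal. A *clause* is a row with entries 0 and 1, and it is *satisfied* when its value is 1.

A *system* consists of variables, a set of *working rows*, three sets of clauses called *guides*, *rewards* and *constraints*, and an initial state $x^0$. A state is *feasible* if it satisfies all constraints, and we require $x^0$ to be feasible. A *move* changes one variable and joins two feasible states.

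Any condition on a bounded number of variables with polynomial domains can be expressed by polynomially many clauses, one for each forbidden combination of values.

We convert a system of polynomial size into a problem (1.1).

Take $R$ copies of every variable and one column for each literal of each copy. Place the rows of the system on the first copies. Add constraints saying that the copies of a variable agree. For each copy, add a *domain constraint* having entry 1 on all its literals. Let $n_0$ and $h_0$ be the numbers of columns and constraints so far, and let $J$ be the set of columns representing $x^0$.

Next add a *pool* $D$ of $(n_0+h_0+2)^4$ new columns. For each $d\in D$ add a *pool clause* whose only 1 is in column $d$. For each $j\in J$ and $d\in D$ add a constraint whose only 1's are in columns $j$ and $d$. Put $K=|J|+|D|$. A set of columns satisfies a clause if it contains a column in which the clause has entry 1.

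Working rows, guides, rewards, pool clauses and constraints form classes 0, 1, 2, 3 and 4, respectively. Each working row occurs once in $P$. For $k=1,\dots,4$ in turn, let $m_k$ be the number of rows of $P$ in classes below $k$, and let each clause of class $k$ occur

$$b_k=16(m_k+L)$$

times. The resulting matrix has polynomial size.

By Hoeffding's inequality, the occurrences of a given clause of class $k$ have total weight below $b_k/4$ with probability at most $e^{-b_k/8}\le e^{-2L}$. We assume from now on that

$$\text{every clause of class }k\ge1\text{ has total weight at least }b_k/4. \tag{2.1}$$

**Lemma 2.1.** *Suppose an interchange alters some clause of classes 1–4, and let $k$ be the highest class affected. If all the altered clauses of class $k$ become satisfied, $z$ increases. If they all become violated, $z$ decreases.*

**Proof.** The lower classes contribute between 0 and $2m_k$ to $z$, and $2m_k<b_k/4$. ∎

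Call a $K$-set *proper* if it contains $D$ and satisfies all constraints. By the domain constraints and the choice of $K$, a proper set has exactly one literal of each copy. Hence proper sets correspond to feasible states. A move is called *improving* if it increases $z$ under this correspondence.

**Proposition 2.1.** (a) *The improving $R$-interchanges from a proper set are exactly the improving moves from the corresponding state.*

(b) *Every run from a $K$-set containing $J$ passes through $x^0$ or through a feasible state one move from $x^0$.*

(c) *The greedy solution is $J\cup D$.*

(d) *At least a fraction $1-n^{-1/2}$ of the $K$-sets contain $J$.*

**Proof.** (a) A proper set satisfies every clause of classes 3 and 4. By Lemma 2.1, an improving interchange keeps it proper. Two proper sets whose states differ in $t$ variables are separated by the exchange of $Rt$ columns, so $t=1$. Conversely, every move is an $R$-interchange.

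(b) Let $S\supseteq J$. Then $S$ satisfies every constraint. If $S\ne J\cup D$, it omits a pool column and contains a column outside $J\cup D$. Exchanging these two is improving by Lemma 2.1, so the run does not stop at $S$.

Suppose an improving interchange removes some $j\in J$. The constraints for the pairs $(j,d)$ remain satisfied, so the new set contains $D$ and is proper. It omits at most $R$ members of $J$, and is therefore one move from $x^0$. Since runs are finite, (b) follows.

(c) While the chosen columns form a strict subset of $J$, any remaining member of $J$ has increment at least $|D|b_4/4$. A column outside $J$ has increment at most $(h_0+n_0+1)b_4$, which is smaller. Thus $J$ is chosen first, and then all constraints are satisfied. After that, a missing pool column has increment greater than $2m_3$, and any other column has increment at most $2m_3$.

(d) A random $K$-set omits some member of $J$ with probability at most $|J|(n-K)/n\le n_0^2/n\le n^{-1/2}$. ∎

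It now suffices to study improving moves in systems. We write $g(x)$ for the weighted sum of the values of the working rows in state $x$.

## 3. Some computations performed by interchanges

### A. Straight-line programs

A *program* is a fixed list of instructions acting on variables with given initial values. Some variables are declared *active*, and only these may have nonzero entries in working rows. There are two kinds of instruction.

An *assignment* $v:=h$ sets $v$ to a function $h$ of at most two other variables. Polynomially many assignments can evaluate any Boolean circuit of polynomial size.

A *release* $(W,H,E)$ specifies a set $W$ of active variables and two sets $H$ and $E$ of clauses on $W$. An *ascent* is a sequence of changes, each to one variable of $W$, that preserve $H$ and strictly increase $g$. The release performs a maximal ascent. It is *sound* at a state $x$ if

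- $x$ satisfies $H$, and
- a state reached from $x$ by an ascent satisfies $E$ exactly when the ascent cannot be continued.

We now build a system that executes a given program.

*The clock.* Introduce variables $p,q\in\{0,\dots,T\}$, constrained by $q-p\in\{0,1\}$, and call $p+q$ the *stage*. A move of the clock changes the stage by $\pm1$. A move forward is a *tick*.

The rewards are the clauses $p\ge k$ and $q\ge k$ for $1\le k\le T$. A tick satisfies one more reward and violates none. By Lemma 2.1, every feasible tick is improving and no backward move is.

To *attach* a clause to a stage, give it entry 1 on all clock literals that are false at that stage. It is then automatically satisfied at the other stages. All remaining guides and constraints will be attached to stages.

*Locks.* Give each active variable $v$ a twin $v'$, which is not active and has the same domain and initial value. The *lock* of $v$ is the constraint $v=v'$. A locked variable cannot move. A variable that is neither active nor part of the clock has no improving move unless it occurs in a guide of the current stage, because otherwise its moves leave $z$ unchanged.

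*Transfers.* Let $v$ have domain $\{a_1,\dots,a_d\}$, and let $h$ be a function of at most two other variables. A *transfer* $v\leftarrow h$ occupies $d+1$ consecutive stages. Its $k$th stage has the constraint

$$h\in\{a_1,\dots,a_{k-1}\}\ \Longrightarrow\ v=h, \tag{3.1}$$

and, if $k\le d$, the guide $v=a_k$. All its stages may also carry common *background* constraints that do not involve $v$.

Suppose that only $v$ and the clock can make improving moves during a transfer. At its $k$th stage, $k\le d$, the tick is feasible unless $h=a_k\ne v$. In that case setting $v=a_k$ is feasible, and it is improving by Lemma 2.1. So the run cannot stop before the last stage of the transfer, where $v=h$.

*Layout.* Stage 0 has constraints fixing all variables other than the clock at their initial values. The instructions follow in order.

(i) An assignment to a variable that is not active is one transfer, with all locks as background.

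(ii) An assignment to an active variable $v$ is the transfer $v\leftarrow h$ followed by $v'\leftarrow h$. Both have all other locks as background. The second also has the constraint $v=h$.

(iii) A release begins with one stage whose constraints are $H$ and the locks outside $W$. It continues with a transfer $v'\leftarrow v$ for each $v\in W$. These transfers have $H$, $E$ and the locks outside $W$ as background.

One or two final stages, carrying all locks, bring the number of stages to an odd number $2T+1$.

**Proposition 3.1.** *Suppose each release is sound whenever an execution of the program reaches it. Then every maximal sequence of improving moves from $x^0$, or from a feasible state one move from $x^0$, executes the whole program. In particular, it performs a maximal ascent during each release.*

**Proof.** The only move from $x^0$ is the first tick. We argue by induction on the instructions, with all locks holding between instructions.

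In (i) and (ii), every active variable other than the one being transferred is held by constraints. The discussion of transfers therefore applies, and the locks are restored at the end.

The first stage of a sound release can be entered because $H$ holds. Apart from the tick, the improving moves at that stage are exactly the steps of ascents. The tick becomes feasible exactly when $E$ holds, that is, when the ascent is maximal.

The subsequent transfers alter only twins, which do not affect $g$. Their guides do not involve $W$, and their constraints include $H$. Hence the variables of $W$ still have no improving move, and the transfers restore their locks.

At the last stage no move is improving. ∎

### B. Comparisons

Each working row receives its own active Boolean variable, its *gate*, and has entry 2 on the literal saying that the gate is closed. A row with a closed gate contributes a constant to $g$. The program can open any set of rows that it has computed.

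Each comparison in the program has a fixed sign $\sigma_i=\pm1$ for every working row and its own active variable $y\in\{*,0,+,-\}$, called a *probe*. The entries on the literals of $y$ are

$$\begin{array}{c|cccc}
 & * & 0 & + & -\\ \hline
\sigma_i=+1 & 0&1&2&0\\
\sigma_i=-1 & 0&1&0&2
\end{array} \tag{3.2}$$

Outside its comparison, a probe has the value $*$.

**Proposition 3.2.** *Let $O$ be the set of open rows, and suppose $X=\sum_{i\in O}\sigma_iw_i\neq0$. Suppose that every true literal of a variable other than $y$ has entry 0 in the rows of $O$. Then a program can determine the sign of $X$.*

**Proof.** Assign $y:=0$ and release $\{y\}$, with $H$ requiring $y\ne*$ and $E$ requiring $y\in\{+,-\}$. Changing $y$ to $+$ gains $X$, and changing it to $-$ gains $-X$. The only maximal ascent is the single move to the sign of $X$, so the release is sound. Record the result and assign $y:=*$. ∎

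### C. Loops

Let $F$ be a Boolean circuit of polynomial size that maps words of a fixed length to words of that length. We construct a release that applies $F$ repeatedly. As in [9], two registers are used alternately.

The active variables of the *loop* are a data word $\xi$, scratch bits including a bit $o$, four registers $A_1,A_2,B_1,B_2$ of $L+1$ bits each, and a cyclic clock. Its body is a list of Boolean assignments in two parts, which carry out

$$\begin{aligned}
\text{first part:}\quad& o:=0,\quad \xi:=F(\xi),\quad B_1:=A_1,\quad B_2:=A_1;\\
\text{second part:}\quad& o:=0,\quad A_1:=B_1-1,\quad A_2:=B_1-1.
\end{aligned}$$

Repeat an assignment $o:=0$ if necessary to make the number of assignments even. Each assignment $v:=h$ is given three *phases*. We call $v$ their *target*. Its *preferred value* is 0 in the first of these phases and 1 in the other two.

Number all phases $0,\dots,r-1$. The cyclic clock is a pair of residues $\bar p,\bar q$ modulo $r/2$ with $\bar q-\bar p\in\{0,1\}$. The pair $(k,k)$ denotes phase $2k$, and $(k,k+1)$ denotes phase $2k+1$. A move of this clock changes the phase by $\pm1$ modulo $r$.

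The set $H$ consists of the condition on the cyclic clock and the following conditions, attached to phases:

- $h=0\Rightarrow v=0$ in the second phase of an assignment, and $v=h$ in the third;
- $A_1=A_2$ throughout the first part, and $B_1=B_2$ throughout the second;
- $A_1\ne0$ in phase 1.

The set $E$ says that the phase is 0 and $A_1=0$.

The *count* is $A_1$ in the first part and $B_1$ in the second. The *priced* variables of a phase are its target and the $L+1$ bits of its count. For each phase $t$, priced variable $v$ and $\beta\in\{0,1\}$, define a *loop clause* that is violated exactly when the phase is $t$ and $v=\beta$. Every state satisfying $H$ violates exactly $L+2$ loop clauses.

For $1\le s\le L$, give this clause $C$ the cost

$$c_s(C)=\begin{cases}
2r\,2^k\beta & \text{if $v$ is bit $k$ of the count, } 0\le k\le s,\\
0 & \text{if $v$ is a higher bit of the count},\\
2(r-t)+\mathbf 1[\beta\text{ is not preferred}] & \text{if $v$ is the target}.
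\end{cases}$$

Let $Q$ be the least power of 2 with $Q\ge4r$. Then $0\le c_s(C)\le Q2^s$.

A working row *carries* $C$ if its entries on the loop variables are those of $C$. Each working row will either carry one loop clause or have only zero entries on the loop variables.

A setting of the gates is *tuned for $s$* if every open row carries a loop clause and there is a number $u\ge\frac12$ such that, for every loop clause $C$,

$$\left|\ \sum_{i\text{ open, carrying }C}w_i-u\Big(L+\frac{c_s(C)}{Q2^s}\Big)\right|<\frac1{4Q(L+2)2^s}. \tag{3.3}$$

**Proposition 3.3.** *Suppose the gates are tuned for $s$ and all probes equal $*$. Start in phase 0 with $A_1=A_2=2^s$, $B_1\ne B_2$ and $o=0$. Then the release of the loop variables is sound. Every maximal ascent applies $F$ to $\xi$ exactly $2^s$ times and has at least $2^s$ moves.*

**Proof.** When the count is at most $2^s$, the violated loop clauses in phase $t$ have total cost

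$$\Gamma=2r\cdot\text{count}+2(r-t)+\mathbf 1[\text{the target is not at its preferred value}].$$

By (3.3), $g$ differs from a fixed constant minus $u\Gamma/(Q2^s)$ by less than $1/(4Q2^s)$. Thus a move that lowers the integer $\Gamma$ raises $g$, and a move that raises $\Gamma$ lowers $g$.

Assume inductively that the assignments so far have been executed correctly, and consider the possible moves.

A bit of the count cannot change, because of $H$. Changing an unpriced data, scratch or register bit leaves $g$ exactly unchanged. A permitted change of the target raises $g$ if and only if it is toward the preferred value.

A step forward in phase lowers $\Gamma$ by 1, 2 or 3. This is immediate within a part. It holds on entering the second part because then $B_1=A_1$. It holds on returning to phase 0 because then $A_1=B_1-1$.

For the same reasons, a step backward raises $\Gamma$. The register relations just used still hold in the first phase of each part, whose target is $o$. At the very start, a step backward is forbidden by $B_1\ne B_2$.

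It remains to see where an ascent can stop. In the first phase of an assignment, the step forward is blocked by that assignment only if $h=0$ and $v=1$. Then $v$ can move to its preferred value 0. In the second phase, the step is blocked only if $h=1$ and $v=0$. Then $v$ can move to 1. In the third phase $v=h$, and the step forward is permitted.

The only other obstruction occurs in phase 0 with $A_1=0$. There $o=0$ and no move raises $g$. This situation is $E$, and it first arises after exactly $2^s$ passes through the body. ∎

## 4. Sums of random weights

Let $\theta$ be the largest power of 2 not exceeding $1/(400QL^2)$. For $0\le s\le L$ put

$$\eta_s=\theta2^{-s},\qquad \delta_s=10\eta_s,\qquad \kappa_s=\frac{2^{-s}}{8L}.$$

Since $Q\ge4r\ge24$ and $L\ge2$, we have

$$\eta_s+12L\delta_s\le\kappa_s,\qquad 42L\eta_s<\frac1{4Q(L+2)2^s}. \tag{4.1}$$

A *group* consists of $4L$ working rows, indexed by pairs $(k,\beta)$ with $1\le k\le2L$ and $\beta\in\{0,1\}$, together with signs $\varepsilon_k=\pm1$. Its *candidates of level $s$* are the $2^s$ sums

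$$Y_a=\sum_{k=1}^{2L}\varepsilon_kw_{k,a_k},\qquad a\in\{0,1\}^{2L},\quad a_k=0\text{ for }k>s.$$

They have the common mean $\mu=\frac12\sum_k\varepsilon_k$. A *bank* is a collection of $16L^2/\theta$ disjoint groups with the same signs.

**Lemma 4.1.** *With probability at least $1-e^{-2L}$, a bank has the following property. For every $s\in\{0,\dots,L\}$ and every real $x$ with $|x-\mu|\le3$, some group has a candidate of level $s$ in $[x-\eta_s,x]$ and no other candidate of level $s$ within distance $\kappa_s$ of $x$.*[^1]

**Proof.** Each $Y_a-\mu$ is a sum of $2L$ independent variables uniform on $[-\frac12,\frac12]$. By the local central limit theorem, its density on $[-4,4]$ is uniformly asymptotic to $\sqrt{3/(\pi L)}$. It is therefore at least $1/L$ there.

If $a\ne a'$, choose $k$ with $a_k\ne a'_k$ and condition on all weights except $w_{k,0}$ and $w_{k,1}$. Then $Y_a$ and $Y_{a'}$ are independent and uniform on intervals of length 1. Their joint density is consequently at most 1.

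Fix $s$ and divide $[\mu-4,\mu+4]$ into intervals of length $\eta_s/2$. Let $\Delta$ be one of them, and let $\Delta'$ be the concentric interval of length $4\kappa_s$. The probability that a given group has one candidate in $\Delta$ and no other in $\Delta'$ is at least

$$2^s\,\frac{\eta_s}{2}\Big(\frac1L-2^s\cdot4\kappa_s\Big)=\frac{\theta}{4L}.$$

The groups are independent, so they all fail with probability at most $e^{-4L}$. There are at most $16(L+1)2^L/\theta$ pairs $(s,\Delta)$. Since $1/\theta$ is polynomial, the total probability of failure is at most $e^{-2L}$.

Finally, $[x-\eta_s,x]$ contains some $\Delta$, and the corresponding $\Delta'$ contains $[x-\kappa_s,x+\kappa_s]$. ∎

[^1]: The proof is a second moment calculation of the kind used in [11]. See Lueker [12] for the density of random subset sums. We need the additional assertion that the good candidate is isolated.

## 5. The measuring program

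Let $\Phi$ be a given circuit with at most $L$ gates that maps $\{0,1\}^k$ to itself, where $k\le L$. We choose the loop circuit $F$ to have two modes, selected by a bit of $\xi$.

In the first mode it applies $\Phi$ to a part of $\xi$.

In the second mode $\xi$ holds a number $\hat x$, a table of signed estimates for the $4L$ weights of a group, a candidate index, and the best index found so far. One application of $F$ evaluates the indexed candidate using the estimates, records it if it is the nearest so far to $\hat x$, and increments the index. Numbers are stored with $2L$ binary digits on each side of the point.

This defines $F$, and hence $r$, $Q$ and $\theta$. All numbers used below have at most $L+O(\log L)$ binary places, so the storage suffices.

The working rows are of three types.

(i) There are $2L^2$ *unit rows*.

(ii) There are four *copying banks*, arranged in two pairs, with $\varepsilon_k=(-1)^k$. Their mean is $\mu=0$.

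(iii) For each loop clause $C$ there is a *tuning bank*, whose rows all carry $C$. Here $\varepsilon_k=1$ and $\mu=L$.

Rows of the first two types have zero entries on the loop variables.

Let $u$ be the largest weight of a unit row. Call $w$ *regular* if (2.1) holds, $u\ge1-1/L$, every bank has the property of Lemma 4.1, and no nonempty signed sum of distinct weights is zero.

The last condition holds almost surely. The others consist of polynomially many events, each failing with probability at most $e^{-2L}$. Therefore

$$\Pr[w\text{ is regular}]\ge1-2^{-L}. \tag{5.1}$$

Fix a regular $w$. The program works in units of $u$. For $1\le s\le L$, say that it is *ready for level $s$* if it has stored

(a) an estimate $\hat w_i$ for each row of each bank, with $|u\hat w_i-w_i|\le\delta_s$, and

(b) a setting of the gates that is tuned for $s$.

It is ready for level 0 once it has identified the row of weight $u$. The estimate of a signed sum of weights is the same signed sum of the estimates, with 1 used for $u$.

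A *search* of a bank for a number $\hat x$ returns, from each group, a candidate of level $s$ whose estimate is nearest to $\hat x$. For $s\ge1$, the program does this by setting the gates as in (b), loading the loop, and releasing it once for each group. Proposition 3.3 applies to these releases. For $s=0$, each group has just one candidate, and neither the loop nor any estimate is needed.

**Lemma 5.1.** *Suppose the program is ready for level $s$, and $|x-\mu|\le3$. If $s\geq1$, suppose also that $|x-u\hat x|\le4L\delta_s$. Then a search for $\hat x$ returns at least one candidate in $[x-\eta_s,x]$.*

**Proof.** Consider the group supplied by Lemma 4.1. For $s=0$ there is nothing more to prove. Otherwise each candidate $Y$, with estimate $\hat Y$, satisfies $|u\hat Y-Y|\le2L\delta_s$.

The good candidate therefore has $u|\hat Y-\hat x|\le\eta_s+6L\delta_s$. Every other candidate of that group has $u|\hat Y-\hat x|>\kappa_s-6L\delta_s$. By (4.1), the good candidate is returned. ∎

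Now let $X$ be a signed sum of $u$ and at most $4L$ weights from the banks, with $|X|\le3$. To *copy* $X$ into a copying bank containing none of its rows, search that bank for the estimate of $X$. Use Proposition 3.2 to compare the returned candidates with $X$ and with one another. Keep the largest candidate $Y$ that does not exceed $X$. Lemma 5.1 gives

$$0\le X-Y\le\eta_s. \tag{5.2}$$

The gain in precision occurs here. The estimates only locate a short list of candidates. The choice among them is made by exact comparisons, so the copy is more accurate than the estimates used to find it. Binary long division then converts accurate copies into accurate digits.

### The measuring program

*Initialization.* Compare all pairs of unit rows to identify $u$.

*Round $s$*, for $s=0,\dots,L-1$. Let $2^{\nu}=1/\eta_s$. All searches in this round use level $s$ and the data stored before the round.

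*Step 1.* For each row $i$ of each bank, put $X_0=w_i-u$. For $k=0,\dots,\nu-1$, determine the sign $d_k\in\{-1,1\}$ of $X_k$. Copy $X_k$ into both banks of a pair containing none of its rows, obtaining $Y$ and $Y'$, and put

$$X_{k+1}=Y+Y'-d_ku.$$

The two pairs are used alternately. The new estimate of $w_i$ is $1+\sum_{k<\nu}d_k2^{-k-1}$.

*Step 2.* For each loop clause $C$, search its tuning bank for

$$\hat x_C=L+\frac{c_{s+1}(C)}{Q2^{s+1}}.$$

Among the returned candidates, select one whose new estimate is nearest to $\hat x_C$. The new gate setting opens exactly the rows of the selected candidates.

*Termination.* Use the last gate setting to run the loop $2^L$ times in its first mode, starting from the zero word. Store the first bit of the result.

**Proposition 5.1.** *The measuring program is a straight-line program of polynomial length that does not depend on $w$. For regular $w$, all its releases are sound, and after round $s$ it is ready for level $s+1$.*

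**Proof.** We first check that the comparisons have the form required in Section 3B. Each concerns two unit rows, a sum $X_k$, the difference of $X_k$ and a candidate, or the difference of candidates from two distinct groups. Each is thus a nonempty signed sum of distinct weights, and it is nonzero.

The open rows depend on earlier results. Their signs are fixed in advance, except for the sign of $u$ in $X_k$. The program performs the comparison with both signs of $u$ and keeps the relevant answer.

A comparison involves at most one tuning row, namely the row $i$ being measured. Before such a comparison, the program assigns the loop variables so as to violate the clause carried by $i$. Proposition 3.2 then applies.

There are polynomially many searches and comparisons, and all the remaining calculations have circuits of polynomial size. This proves the first assertion.

Now assume readiness for level $s$. Since $u\ge\frac12$, we have $|X_0|\le u$. As long as $|X_k|\le3$, (5.2) gives

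$$X_{k+1}=2X_k-d_ku-e_k,\qquad 0\le e_k\le2\eta_s. \tag{5.3}$$

Since $|2X_k-d_ku|\le\max\{u,\,2|X_k|-u\}$, induction yields

$$|X_k|\le u+2\eta_s(2^k-1)\le3,\qquad k=0,\dots,\nu.$$

Thus all the copies are valid. Solving (5.3) for $X_0$, we obtain

$$w_i-u=u\sum_{k<\nu}d_k2^{-k-1}+\sum_{k<\nu}e_k2^{-k-1}+2^{-\nu}X_\nu .$$

The last two terms together have absolute value at most $2\eta_s+3\eta_s=\delta_{s+1}$. This proves (a) for level $s+1$.

In Step 2, $x=u\hat x_C$ lies in $[L-1,L+1]$. By Lemma 5.1, some returned candidate is within $\eta_s$ of $x$. The new estimate of any candidate, multiplied by $u$, is in error by at most $2L\delta_{s+1}$. The selected candidate therefore differs from $x$ by at most

$$\eta_s+4L\delta_{s+1}=(2+40L)\eta_{s+1}\le42L\eta_{s+1}.$$

By (4.1), this gives (3.3) for $s+1$ and proves (b).

Every release of the loop uses a setting already shown to be tuned. It is sound by Proposition 3.3. ∎

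## 6. The interchange heuristic with random weights

**Theorem 6.1.** *There is an algorithm, polynomial in $L$, with the following property. Its input is a sufficiently large $L$, an integer $R\le L$, and a circuit $\Phi:\{0,1\}^k\to\{0,1\}^k$ with $k\le L$ and at most $L$ gates. Its output is a matrix $P$ with entries in $\{0,1,2\}$, an integer $K$, a set $J$ of columns and a column $j^*$.*

*At least a fraction $1-n^{-1/2}$ of the $K$-sets contain $J$. If the row weights are independent and uniform on $[0,1]$, then with probability at least $1-2^{-L}$ all of the following hold.*

(a) *The greedy solution contains $J$.*

(b) *Every run of the $R$-interchange heuristic from a $K$-set containing $J$ has at least $2^L$ iterations.*

(c) *The last set of every such run contains $j^*$ if and only if the first bit of the $2^L$-th iterate of $\Phi$ at the zero word is 1.*

**Proof.** Convert the measuring program into a system as in Section 3A, and the system into a location problem as in Section 2. Let $j^*$ be a column saying that the bit stored at termination equals 1. Both constructions take polynomial time and are independent of $w$.

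The assertion about $K$-sets is Proposition 2.1(d). Suppose $w$ is regular, which has the required probability by (5.1). Part (a) follows from Proposition 2.1(c).

By Proposition 2.1(a) and (b), any run from a $K$-set containing $J$ ends with a maximal sequence of improving moves from $x^0$ or from a feasible neighbor of $x^0$. By Propositions 3.1 and 5.1, that sequence executes the measuring program.

At termination the gates are tuned for $L$. Proposition 3.3 shows that the last release takes at least $2^L$ moves and applies $\Phi$ exactly $2^L$ times. This gives (b) and (c). ∎

Since $m+n$ is polynomial in $L$, we have the following simpler statement.

**Theorem 6.2.** *There is an absolute constant $c>0$ such that, for each fixed $R$, infinitely many problems (1.1) with entries in $\{0,1,2\}$ have the following property. With probability at least $1-2^{-(m+n)^c}$ over independent uniform weights, every run of the $R$-interchange heuristic has at least $2^{(m+n)^c}$ iterations, both from the greedy solution and from each of a fraction $1-n^{-1/2}$ of the $K$-sets. These $K$-sets are specified before the weights are drawn.*

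The same statement holds for the metric $K$-median problem with random demands. Define the distance from client $i$ to site $j$ to be $3-p_{ij}$. Any other path between them in the complete bipartite graph has at least three edges, so these distances extend to a metric. The median cost is $3\sum_iw_i-z(S)$, and the runs from each $K$-set are unchanged.

One might hope to compute the result of a run without performing its iterations. With adversarial weights, problems of this kind are often PSPACE-hard [15]. The next result shows that here the hardness survives random weights. An algorithm may read the binary digits of the weights on demand.

**Corollary 6.1.** *Fix $R$. Suppose a randomized polynomial time algorithm, given $P$, $K$, a $K$-set $S^0$ and independent uniform weights, returns the last set of some run from $S^0$. Suppose it succeeds with probability at least $2/3$, over the weights and its own choices, for every $K$, $S^0$ and $P$ with entries in $\{0,1,2\}$. Then* $\mathrm{PSPACE}=\mathrm{BPP}$.

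**Proof.** Given a polynomial space machine that always halts, and an input, let $\Phi$ be its transition circuit. Encode the initial configuration by the zero word, make halting configurations fixed points, and let the first bit indicate acceptance.

Choose a polynomial $L$ large enough for Theorem 6.1 and apply the algorithm with $S^0=J\cup D$. By part (c), the presence of $j^*$ in its output gives the correct answer with probability at least $2/3-2^{-L}$. Independent repetitions reduce the error. ∎

## 7. Covering problems

When $P$ is a 0–1 matrix, (1.1) is the weighted maximum covering problem. The entry 2 was essential above only in (3.2), where it made exactly one move of the probe improving. We can dispense with it for the two pivot rules singled out in [13].

The *best improvement* rule makes an interchange of largest gain. The *random improvement* rule chooses uniformly among the improving interchanges.

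**Theorem 7.1.** *The matrix in Theorem 6.1 can be taken to have entries 0 and 1, provided that assertions (b) and (c) are restricted as follows. They hold for every run of the best improvement rule. For the random improvement rule and each starting set containing $J$, they hold with probability at least $1-2^{-L}$ over the choices of the rule.*

**Proof.** Give a closed gate the entry 1. Replace the two rows of (3.2) by $(0,0,1,0)$ and $(0,0,0,1)$. After the first stage of each release of a probe, insert $2L$ waiting stages. These have no guides, and their constraints are $H$, $E$ and the other locks. Closed rows are still constant, so only the comparisons need a new argument.

Let $X^+$ and $X^-$ be the total weights of the open rows with signs $+1$ and $-1$. For regular $w$, these numbers are distinct. Moving the probe from 0 to $+$ gains $X^+$, and moving it to $-$ gains $X^-$. At least one of these moves is improving, and the clock cannot tick until the probe has moved.

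Call the value with the larger gain *correct*. Once the probe is correct, it has no improving move during the release. If it is correct by the end of the waiting stages, the proof of Proposition 3.1 continues unchanged.

The best improvement rule moves to the correct value at once.

Under the random improvement rule, consider a waiting stage at which the probe is incorrect. There are exactly two improving moves: the tick and the correction. By Proposition 2.1(a), each corresponds to one $R$-interchange. The probe therefore remains incorrect through all waiting stages with probability at most $2^{-2L}$. There are polynomially many comparisons, so all are answered correctly with probability at least $1-2^{-L}$. ∎

## 8. Future work

Two questions remain open. The first is whether Theorem 7.1 holds for all pivot rules. With a 0–1 matrix, raising the weights of the covered rows and lowering the others cannot increase the gain of any interchange. Hence there can be no pair of moves with opposite nonzero gains for all weights, as there is in (3.2), and a different method of measurement would be needed.

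The second is whether the bounds persist when every product $w_ip_{ij}$ is perturbed independently. Our construction uses the fact that a satisfied clause has the same value whichever column satisfies it. Independent perturbations would introduce further terms, which the program would also have to measure and cancel.
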